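# Minimal-order observers for velocity and multiple line estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing observers that map $N$ straight lines with a moving camera use at least $4N$ state variables, or $3N+3$ in a Manhattan World. This paper determines how many are needed. A line costs one state if its direction is measured, two if only its oriented image is measured, and three if its image has no orientation. Recovering the scale of the velocity from a planar target and an IMU costs one more. These costs add, with one exception: $N$ oriented lines with known velocity need $2N+1$ states, as many as with unknown velocity.

An explicit observer cascade attains these counts and converges globally at any prescribed exponential rate. It assumes noise-free signals, known bounds, persistent excitation and measured acceleration. With unknown velocity it also needs the derivative of the acceleration, or three further states that filter the acceleration. The matching lower bounds are topological. They cover every estimator whose state is a real vector depending continuously on the scene, and which is uniformly accurate over a sufficiently wide class of scenes and motions. For the exceptional state, that class contains arbitrarily distant lines with arbitrary images.

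## I. Introduction

One image of a straight line fixes the plane through the line and the optical center. The position of the line in that plane has to come from camera motion. It can be computed from a batch of views [1], or incrementally with a Kalman filter [2] or a nonlinear observer [3], [4]. An incremental method compresses all past images into its state, so the size of that state is a basic measure of its cost.

The line observer of [5] uses four states per line, in coordinates that are singular at two poles. The singularity-free observer of [6] uses six. Mateus, Lima and Miraldo [7] lowered the count for $N$ lines to $3N+3$ by assuming a Manhattan World, where directions can be read from the image. They also dispensed with a velocity sensor, by cascading their observer with a four-state observer [8] that uses a planar target and an Inertial Measurement Unit (IMU). Their convergence theorem requires that the camera never approach any of the lines. These works leave open how far the count can be lowered, and how much of the saving is due to the Manhattan assumption.

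For linear systems, the classical reduced-order observer has one state per unmeasured variable [9]. Reduced-order observers are also known for the range of a point [10], [11], and for nonlinear systems that satisfy contraction conditions [12]. The reduced-order visual-inertial observer of [13] has fixed dimension, but it differentiates the bearings and does not estimate the landmarks. For $N$ general lines, the linear theory suggests $2N$ states. We know of no earlier result that decides whether this is the right number.

This paper gives the exact number. Suppose that $N_1$ lines have measured directions, $N_2$ further lines have oriented images, and $N_3$ have unoriented images. Let $u=0$ if the velocity is known, and $u=1$ if its scale must be estimated from a planar target. Then the minimal number of states is

$$
m^*=\begin{cases}2N_2+1,&\text{if }N_1=N_3=u=0,\\ N_1+2N_2+3N_3+u,&\text{otherwise.}\end{cases}\tag{1}
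$$

The upper bound holds for noise-free signals, under known bounds and persistent excitation. It uses the acceleration and, if $u=1$, its derivative, but no derivative of an image. The lower bound holds for estimators with a real state vector that depends continuously on the scene, when the bounds and the excitation level are sufficiently permissive. Thus a Manhattan World needs $N$ states, and $N$ arbitrary oriented lines need $2N+1$, which is already fewer than $3N+3$. The linear count is too small by one for oriented lines with known velocity, and by $N$ for unoriented lines.

Our observer first gives each oriented line three variables, arranged so that one linear combination of them has no effect on the size of that line's error. This combination then stores a variable of another observer. The nesting follows the classical way of trivializing the tangent bundle of a product of spheres [14]. The new step is to make it compatible with globally convergent error dynamics. For the lower bound we compare antipodal scenes, as in the theory of nonlinear widths [15], and apply the characteristic-class arguments of parametrized Borsuk–Ulam theory [16].

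## II. Background

This section collects the line model, the velocity model, and three facts from topology.

### A. Equations of Motion of 3D Lines

In the camera frame, let a line have unit direction $d$, unit moment $n\perp d$, and depth $l>0$. The unit vector $c=n\times d$ points to its closest point. With linear velocity $\nu$ and the sign convention of [7], [17] for the angular velocity $\omega$,

$$
\dot d=\omega\times d,\qquad \dot n=\omega\times n+\frac{\nu\cdot n}{l}\,c,\qquad \dot l=-\nu\cdot c .
$$

We measure lengths in a unit $\rho(t)>0$, chosen in Sec. II-B. Define

$$
v=\nu/\rho,\quad \beta=\dot\rho/\rho,\quad \sigma=v\cdot n,\quad r=\rho/l,\quad \chi=rc .
$$

Differentiation gives

$$
\dot c=\omega\times c-\sigma r n,\qquad \dot r=(v\cdot c)r^2+\beta r,\tag{2}
$$

and therefore

$$
\dot n=\omega\times n+\sigma\chi,\qquad
\dot\chi=\omega\times\chi+(v\cdot\chi+\beta)\chi-\sigma|\chi|^2n .\tag{3}
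$$

For $\rho=1$ this is the moment-point model of [6], up to the sign of $\chi$. The pair $(n,\chi)$, with $\chi\perp n$, determines the line in the unit $\rho$. We allow $\chi=0$, which represents a line at infinity.

### B. Plane Depth and Linear Velocity

Put $\psi=1/\rho$. In both cases below,

$$
\dot v=b+\psi a,\qquad \dot\psi=-\beta\psi,\tag{4}
$$

where $v,\beta,a,b$ are measured.

- **Known velocity ($u=0$).** Take $\rho=1$, $\beta=0$, $a=0$ and $b=\dot\nu$.
- **Unknown velocity ($u=1$).** Take $\rho$ to be the distance to a planar target. As in [7], [8], optical flow on the target provides $v$ and $\beta$. The IMU provides the gravity-compensated camera acceleration $a$, and $b=\omega\times v-\beta v$. The scalar $\psi$ is unknown, and the velocity is $\nu=v/\psi$.

### C. Facts from Topology

For a Euclidean vector bundle $\mathcal E$ over a closed connected manifold $B$, let $S(\mathcal E)$ be its unit sphere bundle and let $P(\mathcal E)=S(\mathcal E)/\pm1$.

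**(T1)** A continuous odd map from a sphere to itself has odd degree [18, Prop. 2B.6].

**(T2)** Let $\mathcal E$ be oriented, of rank $s\ge2$. If a class in $H^{s-1}(S(\mathcal E);\mathbb Z)$ restricts to $q$ times a generator on a fiber, then $q$ times the Euler class of $\mathcal E$ is zero. This is exactness of the Gysin sequence. If $B$ is oriented, the Euler class of its tangent bundle evaluates to the Euler characteristic of $B$ [19, §§11–12].

**(T3)** Let $\mathcal E$ be a sum of $s$ real line bundles with first Stiefel–Whitney classes $\alpha_1,\dots,\alpha_s$. Let $h$ be the class of the double cover $S(\mathcal E)\to P(\mathcal E)$. Then [20]

$$
H^*(P(\mathcal E);\mathbb Z_2)=H^*(B;\mathbb Z_2)[h]\Big/\Big(\prod_i(h+\alpha_i)\Big).
$$

In particular, $1,h,\dots,h^{s-1}$ is a free basis over $H^*(B;\mathbb Z_2)$.

## III. Three Types of Lines

This section states the estimation problem. The camera tracks $N=N_1+N_2+N_3\ge1$ labelled lines, of which $N_j$ have type $j$.

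- **Type 1.** Both $n$ and $d$ are measured, and hence so is $c$. This is the case in a Manhattan World, although we never use orthogonality of the directions.
- **Type 2.** Only $n$ is measured. Its sign may come, for example, from the polarity of the edge. This is the setting of [5], [6].
- **Type 3.** Only the pair $\pm n$ is measured, so the observer must treat $n$ and $-n$ alike.

The task is to estimate $\chi_1,\dots,\chi_N$, and also $\psi$ if $u=1$. We call the vector that stacks these quantities *the unknowns*.

**Assumption 1.** The line measurements and the signals $\omega,v,\beta,a,b,\dot a$ are continuous and are available without noise for all $t\ge0$.

**Assumption 2.** There are known constants $M\ge1$ and $\tau,\mu>0$ such that, for all $t\ge 0$ and all $i$:

1. $|v|,|a|,|\beta|,|\psi|,|\chi_i|\le M$;
2. $\int_t^{t+\tau}\sigma_i^2\ge\mu$;
3. if $u=1$, then $\int_t^{t+\tau}|a|^2\ge\mu$.

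The bound on $\chi_i$ is a lower bound on depth. The other two conditions are persistence of excitation. The camera may stop, reverse, and approach the lines.

## IV. Observer Design for a Single Line

This section defines one block for the scale and one for each type of line. Each block has a variable $\xi$, a rule that extracts an estimate from $\xi$, and a nominal rate $\Phi$ for $\xi$. The cascade will not impose $\dot\xi=\Phi$ exactly, so we keep track of the defect

$$
\Delta=\dot\xi-\Phi .
$$

Fix a rate $\lambda>0$, and set

$$
L=2M^2+M+1,\qquad k=\frac{(L+2\lambda)\tau}{\mu},\qquad k_w=kM^2+\tfrac14M^4(1+k)^2 .
$$

A bar denotes projection onto the closed ball of radius $M$ about the origin, in $\mathbb R$ or $\mathbb R^3$. Given estimates $\hat\psi$ and $\hat\chi\perp n$, define the predicted rates

$$
\begin{aligned}
f_v&=b+\hat\psi a,\qquad f_n=\omega\times n+\sigma\hat\chi,\\
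f_\chi&=\omega\times\hat\chi+(v\cdot\bar{\hat\chi})\bar{\hat\chi}+\beta\hat\chi-\sigma|\hat\chi|^2n .
\end{aligned}
$$

Write $\tilde\psi=\psi-\hat\psi$ and $e=\chi-\hat\chi$, so that $e\perp n$. If $u=0$, there is no scale block and $\hat\psi=\psi=1$.

**Scale block** ($\xi\in\mathbb R$):

$$
\hat\psi=\xi+k\,a\cdot v,\qquad \Phi=-\beta\hat\psi-k(\dot a\cdot v+a\cdot f_v).\tag{5}
$$

**Type 1** ($\xi\in\mathbb R$):

$$
\begin{aligned}
\hat r&=\xi-k\,v\cdot c,\qquad \hat\chi=\hat r c,\\
\Phi&=(v\cdot c)\bar{\hat r}^{\,2}+\beta\hat r+k\big(f_v\cdot c+v\cdot(\omega\times c)-\sigma^2\hat r\big).
\end{aligned}\tag{6}
$$

These two blocks are scalar reduced-order observers of the kind used for points in [10], [11].

**Type 2** ($\xi\in\mathbb R^3$, with a free scalar input $\gamma$):

$$
\begin{aligned}
\hat\chi&=\xi\times n-k(v-\sigma n),\qquad w=n\cdot\xi,\\
\Phi&=f_n\times(\hat\chi+kv)+n\times(f_\chi+kf_v)+\gamma n+wf_n .
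\end{aligned}\tag{7}
$$

**Type 3** ($\xi\in\mathbb R^3$):

$$
\begin{aligned}
\hat\chi&=\xi-(n\cdot\xi)n,\qquad w=n\cdot\xi+k\sigma,\\
\Phi&=f_\chi+(w-k\sigma)f_n-\big(k_ww+k(f_v\cdot n+v\cdot f_n)\big)n .
\end{aligned}\tag{8}
$$

Replacing $n$ by $-n$ in (8) changes the signs of $\sigma$, $w$ and $f_n$, and leaves $\hat\chi$ and $\Phi$ unchanged. So this block needs no orientation. In its analysis we choose the sign of $n(t)$ continuously.

Let $\epsilon=|e|$ for types 1 and 2, and $\epsilon=(|e|^2+w^2)^{1/2}$ for type 3.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $\xi$ be any continuously differentiable curve. The scale block satisfies*

$$
\dot{\tilde\psi}=-(\beta+k|a|^2)\tilde\psi-\Delta .\tag{9}
$$

*Every line block satisfies*

$$
\tfrac12\tfrac{d}{dt}\epsilon^2\le(L-k\sigma^2)\epsilon^2+\big(kM|\tilde\psi|+|\Delta|\big)\epsilon .\tag{10}
$$

*A block of type 2 also satisfies*

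$$
|\dot w-\gamma|\le|\Delta|+M^2(1+k)\epsilon .\tag{11}
$$

*Proof.* From (3), (4) and the definitions,

$$
\dot v-f_v=\tilde\psi a,\qquad \dot n-f_n=\sigma e,\qquad n\cdot f_\chi=-f_n\cdot\hat\chi .\tag{12}
$$

The projection is nonexpansive and fixes $\chi$. Hence $|(v\cdot\chi)\chi-(v\cdot\bar{\hat\chi})\bar{\hat\chi}|\le2M^2|e|$. Since $e$ is orthogonal to $n$ and to $\omega\times e$,

$$
e\cdot(\dot\chi-f_\chi)\le(L-1)|e|^2 .\tag{13}
$$

*Scale.* Differentiating (5) gives $\dot{\hat\psi}=-\beta\hat\psi+k|a|^2\tilde\psi+\Delta$. Subtracting this from (4) proves (9).

*Type 1.* By (2), $\frac{d}{dt}(v\cdot c)=\dot v\cdot c+v\cdot(\omega\times c)-\sigma^2r$. So $\tilde r=r-\hat r$ satisfies

$$
\dot{\tilde r}=(v\cdot c)(r^2-\bar{\hat r}^{\,2})+(\beta-k\sigma^2)\tilde r+k\tilde\psi\,a\cdot c-\Delta .
$$

The first term has modulus at most $2M^2|\tilde r|$, and $\epsilon=|\tilde r|$. This proves (10).

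*Type 2.* The first line of (7) implies

$$
\xi=n\times(\hat\chi+kv)+wn .
$$

Differentiate this identity, subtract $\Phi$, and use (12):

$$
\Delta=\sigma\,e\times(\hat\chi+kv)+n\times(\dot{\hat\chi}-f_\chi+k\tilde\psi a)+(\dot w-\gamma)n+w\sigma e .\tag{14}
$$

Take the inner product with $n$. Since $e\times\hat\chi=e\times\chi$,

$$
\dot w-\gamma=n\cdot\Delta-\sigma\,n\cdot\big(e\times(\chi+kv)\big),
$$

which proves (11).

Next take the inner product of (14) with $n\times e$. The last two terms vanish. For the first two, use

$$
(n\times e)\cdot\big(e\times(\hat\chi+kv)\big)=-k\sigma|e|^2,\qquad (n\times e)\cdot(n\times x)=e\cdot x\quad(x\in\mathbb R^3).
$$

We obtain

$$
e\cdot(\dot{\hat\chi}-f_\chi)=k\sigma^2|e|^2-k\tilde\psi\,e\cdot a+(n\times e)\cdot\Delta .
$$

Subtracting this from (13) proves (10).

*Type 3.* Here $\xi=\hat\chi+(w-k\sigma)n$. Differentiating and subtracting $\Phi$ gives

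$$
\Delta=(\dot{\hat\chi}-f_\chi)+\big(\dot w+k_ww-k\tilde\psi\,a\cdot n-k\sigma\,v\cdot e\big)n+(w-k\sigma)\sigma e .
$$

Because $n\cdot\hat\chi\equiv0$, (12) gives $n\cdot(\dot{\hat\chi}-f_\chi)=-\sigma e\cdot\hat\chi$. The inner products with $e$ and $n$, together with (13), therefore yield

$$
\begin{aligned}
e\cdot\dot e&\le(L-1-k\sigma^2+w\sigma)|e|^2-e\cdot\Delta,\\
\dot w&=-k_ww+\sigma e\cdot(\hat\chi+kv)+k\tilde\psi\,a\cdot n+n\cdot\Delta .
\end{aligned}
$$

Add $w$ times the second relation to the first. The cross terms combine to

$$
w\sigma\,e\cdot(\chi+kv)\le|e|^2+\tfrac14M^4(1+k)^2w^2 .
$$

By the choice of $k_w$,

$$
\tfrac12\tfrac{d}{dt}\epsilon^2\le(L-k\sigma^2)|e|^2-kM^2w^2+kM|\tilde\psi||w|-(e-wn)\cdot\Delta .
$$

Since $\sigma^2\le M^2$ and $|e-wn|=\epsilon$, (10) follows. ∎

For type 2, the variable $w$ does not appear in (10), however large it is. In (14) it only turns the error about $n$. We can therefore use $w$ as storage.

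## V. Linear Velocity and Multiple Line Estimation

This section joins the blocks into one observer. Number the lines so that those of type 2 are $1,\dots,N_2$. The scale block, if present, has index $0$. Together the blocks have $N_1+3N_2+3N_3+u$ coordinates.

Each block $i$ of type 2 *carries* one coordinate $\zeta_i$ of another block, called its *parent*:

- Blocks $3j-1$, $3j$ and $3j+1$, when their indices are at most $N_2$, carry the first, second and third coordinate of $\xi_j$.
- Block 1, if it has type 2, carries one coordinate of a block that is not of type 2. If there is no such block, it carries nothing. This is the exceptional case of (1).

The observer state $z$ consists of all coordinates that are not carried. There are exactly $m^*$ of them.

Fix a constant $\Lambda\ge4$. The rate $\dot z$ is computed as follows.

1. For $i=N_2,\dots,1$, recover the coordinate carried by block $i$, if any, as $\zeta_i=n_i\cdot\xi_i/\Lambda$. The vector $\xi_i$ is complete at that step, because its carried coordinates come from blocks of larger index.
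2. Compute all estimates, and compute $\Phi$ for the blocks that are not of type 2.
3. For $i=1,\dots,N_2$, let $\gamma_i$ be $\Lambda$ times the coordinate of the parent's $\Phi$ that corresponds to $\zeta_i$. Then compute $\Phi_i$. In the exceptional case, take $\gamma_1=-w_1$.
4. Give each coordinate of $z$ the rate prescribed by the corresponding coordinate of $\Phi$.

This defines a time-invariant differential equation, locally Lipschitz in $z$ and in the measurements. One evaluation takes $O(N)$ operations. Put $\epsilon_0=|\tilde\psi|$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\lambda>0$. There are constants $\Lambda$ and $C$, depending only on $M,\tau,\mu,\lambda$, with the following property. From every initial state in $\mathbb R^{m^*}$, the solution of the observer exists for all $t\ge0$, is bounded, and satisfies*

$$
\max_{0\le i\le N}\epsilon_i(t)\le Ce^{-\lambda t}\max_{0\le i\le N}\epsilon_i(0).\tag{15}
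$$

*In particular, the gains, the rate and the overshoot do not depend on $N$.*

*Proof.* We work on the maximal interval of existence. Let

$$
E=\max_{1\le i\le N}\epsilon_i,\qquad D=\max_j|\Delta_j|,
$$

where $j$ ranges over all blocks.

A stored coordinate has zero defect. The coordinate carried by block $i$ equals $w_i/\Lambda$ and has nominal rate $\gamma_i/\Lambda$, so its defect is $(\dot w_i-\gamma_i)/\Lambda$. Each block has at most three coordinates, and $\sqrt3<2$. Hence (11) gives

$$
D\le\frac2\Lambda\big(D+M^2(1+k)E\big).
$$

Since $\Lambda\ge4$,

$$
D\le\theta E,\qquad \theta=\frac{4M^2(1+k)}{\Lambda}.\tag{16}
$$

By Assumption 2, $\int_s^t\sigma_i^2\ge\mu\big((t-s)/\tau-1\big)$ for $t\ge s$. With $K=e^{k\mu}$, the choice of $k$ gives

$$
\exp\int_s^t(L-k\sigma_i^2)\le Ke^{-2\lambda(t-s)} .\tag{17}
$$

If $u=1$, the same bound holds with $|a|^2$ in place of $\sigma_i^2$.

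Fix $T$ in the interval of existence, and write $\|x\|=\sup_{0\le t\le T}e^{\lambda t}|x(t)|$. Apply the comparison principle to (9) and (10), using (16) and (17):

$$
\begin{aligned}
\|\tilde\psi\|&\le K|\tilde\psi(0)|+\frac K\lambda\theta\|E\|,\\
\|E\|&\le KE(0)+\frac K\lambda\big(kM\|\tilde\psi\|+\theta\|E\|\big).
\end{aligned}
$$

The first inequality is trivial if $u=0$. Choose $\Lambda$ so large that

$$
\frac{K\theta}{\lambda}\Big(1+\frac{KkM}{\lambda}\Big)\le\frac12 .
$$

Substituting the first inequality into the second gives

$$
\|E\|\le2KE(0)+\frac{2K^2kM}{\lambda}|\tilde\psi(0)|,\qquad
\|\tilde\psi\|\le K|\tilde\psi(0)|+\tfrac12\|E\| .
$$

These bounds do not depend on $T$ or $N$, so (15) holds on the interval of existence.

It remains to bound the state. The variable of every block that is not of type 2 is bounded, by (15) and the rules (5), (6) and (8). In the exceptional case, (11) and (16) show that $\dot w_1+w_1$ is bounded, so $w_1$ is bounded. For a block of type 2 with a parent,

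$$
|\xi_i|\le|\hat\chi_i|+kM+\Lambda|\xi_{\mathrm{parent}}| .\tag{18}
$$

Induction on $i$ bounds every $\xi_i$. Hence $z$ is bounded and the solution exists for all time. ∎

Suppose that $\psi$ has a known positive lower bound, and clip $\hat\psi$ at that bound. Then the velocity estimate $v/\hat\psi$ and the metric inverse depths $\hat\psi\hat\chi_i$ also converge at rate $\lambda$.

**Remark 1.** The derivative $\dot a$ occurs only in (5). Suppose that it is not available, but that $|\dot a|\le J$ for a known $J>0$. Add the three-state filter

$$
\dot a_f=kMJ(a-a_f),\qquad a_f(0)=a(0),
$$

and use $a_f,\dot a_f$ in place of $a,\dot a$ in (5), leaving $f_v$ unchanged. Then $|a_f-a|\le1/(kM)$. The coefficient of $\tilde\psi$ in (9) becomes $-\beta-k\,a_f\cdot a\le L-k|a|^2$, so the proof of Theorem 1 still applies. This filter uses no image data.

## VI. Lower Bound on the Number of States

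This section shows that no estimator can use fewer than $m^*$ states. A *scene* is a choice of the initial lines and, if $u=1$, of the target plane.

Fix a camera motion. An *estimator with $m$ states* assigns to each scene a curve $z(t)\in\mathbb R^m$ and an estimate of the unknowns, subject to two conditions:

1. For each $t$, the state $z(t)$ is a continuous function of the scene.
2. The estimate at time $t$ is a function of $t$, of $z(t)$, and of the measurements at time $t$.

Both functions may depend on the camera motion in any way, so signals computed from the inertial data alone are free. The definition covers locally Lipschitz differential equations with a fixed initial state. It also covers sampled-data and time-triggered schemes with continuous updates.

**Theorem 2.** *There are constants $M_0,\mu_0>0$, independent of $N$, a camera motion, and a compact set of scenes with the following properties.*

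1. *The resulting trajectories satisfy Assumption 2 whenever $M\ge M_0$, $\tau\ge1$ and $0<\mu\le\mu_0$.*
2. *For every estimator with fewer than $m^*$ states and every integer time $T\ge0$, the Euclidean error in the unknowns at time $T$ is at least $1/4$ on one of these scenes.*

*Proof.* **The motion and the scenes.** Let the camera translate without rotating along a smooth path $p(t)$ of period one. Require that $|p|\le1/2$, that $p=0$ near each integer time, and that the path lie in no plane. Let $o$ be the unit vector along the optical axis.

Take all scenes with $|\chi_i(0)|\le1$. If $u=1$, take the target plane in front of the camera, with normal $o$ and $\psi(0)\in[1/2,1]$. The lines and the plane are then at distance at least one from the origin. So the trajectories are periodic, bounded, and continuous in the scene.

If $\sigma_i$ vanished over a whole period, then $n_i$ would be constant by (3), and orthogonal to $\dot p$. The path would be planar, which is excluded. Thus $\int_0^1\sigma_i^2>0$. Likewise $\int_0^1|a|^2>0$ when $u=1$, since $p$ is periodic and not constant. Compactness gives $M_0$ and $\mu_0$. They do not depend on $N$, because each line evolves independently of the others. This proves the first property.

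**Reduction to an odd map.** At an integer time $T$, the unknowns have their initial values and the camera is at rest. The only measurements that depend on the scene are the moments and the directions of type 1.

Below we give a vector bundle $\mathcal E$ and a continuous family of scenes indexed by $x\in S(\mathcal E)$. The scenes $x$ and $-x$ have the same measurements at time $T$, and their unknowns differ by at least $1/2$. Suppose that an estimator has error less than $1/4$ at time $T$ on all scenes. Then its states for $x$ and $-x$ must differ. Therefore

$$
g(x)=\frac{z(T;x)-z(T;-x)}{|z(T;x)-z(T;-x)|}\tag{19}
$$

defines a continuous odd map $g:S(\mathcal E)\to S^{m-1}$. We show that this forces $m\ge m^*$.

**The general case.** Write $q=N_3$. Give the lines of types 1 and 2 fixed moments orthogonal to $o$, and give those of type 1 the directions $o\times n_i$. These directions can be taken along the coordinate axes. For each line of type 3, let $\pm n_i$ range over all directions orthogonal to $o$. The base is thus $B=(\mathbb{RP}^1)^q$. Set

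$$
\chi_i=\tfrac12o+\tfrac14x_i,\qquad\text{and, if }u=1,\quad \psi=\tfrac34+\tfrac14x_0 .\tag{20}
$$

Here $x_0\in\mathbb R$, $x_i\in\mathbb Ro$ for type 1, and $x_i\perp n_i$ for types 2 and 3. The vector $x$ of all these components has norm one. The unknowns of $x$ and $-x$ differ by exactly $1/2$.

For a line of type 3, the plane $n_i^\perp$ is the sum of the trivial line $\mathbb Ro$ and the line $\mathbb R(o\times n_i)$. The latter forms the Möbius bundle over $\mathbb{RP}^1$. So $\mathcal E$ is the sum of

$$
j=u+N_1+2N_2+N_3\ge1
$$

trivial line bundles and $q$ Möbius bundles. The classes of the Möbius bundles generate

$$
H^*(B;\mathbb Z_2)=\mathbb Z_2[\alpha_1,\dots,\alpha_q]/(\alpha_1^2,\dots,\alpha_q^2).
$$

By (T3), the cohomology of $P(\mathcal E)$ is obtained by adjoining $h$ and imposing the relation

$$
R:=h^j\prod_{i=1}^q(h+\alpha_i)=0 .
$$

The odd map $g$ descends to a map $P(\mathcal E)\to\mathbb{RP}^{m-1}$, which pulls the generator of $H^1$ back to $h$. Hence $h^m=0$.

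Now work in the polynomial ring $H^*(B;\mathbb Z_2)[h]$. Write $\prod_i(h+\alpha_i)=hQ+\alpha$, where $\alpha=\alpha_1\cdots\alpha_q\ne0$. For $q=0$ this means $Q=0$ and $\alpha=1$. Since $(h+\alpha_i)^2=h^2$ and $\alpha\alpha_i=0$,

$$
h^{j+2q}=(hQ+\alpha)R=hQR+\alpha h^{j+q}.
$$

Cancelling $h$ in the polynomial ring shows that

$$
h^{j+2q-1}\equiv\alpha h^{j+q-1}\pmod R .
$$

The right side is nonzero, because $1,h,\dots,h^{j+q-1}$ is a free basis. Therefore

$$
m\ge j+2q=N_1+2N_2+3N_3+u .\tag{21}
$$

**The exceptional case.** Let all lines have type 2, and let $u=0$. Take $B=(S^2)^N$, parametrized by the moments, and let $\mathcal E$ be its tangent bundle. To a unit tangent vector $x=(x_1,\dots,x_N)$ assign the scene $\chi_i=x_i$. The unknowns of $x$ and $-x$ differ by two.

Suppose that $m\le2N$. Appending zeros to (19) gives an odd map $g:S(\mathcal E)\to S^{2N-1}$. Each fiber of $S(\mathcal E)$ is a sphere of dimension $2N-1$, on which $g$ has odd degree by (T1). Apply (T2) to the pullback of the generator of $H^{2N-1}(S^{2N-1};\mathbb Z)$. It shows that an odd multiple of the Euler class of $\mathcal E$ vanishes. But this class evaluates to $2^N$ on $B$, a contradiction. Hence $m\ge2N+1$. ∎

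All time derivatives of the measurements vanish at the integer times. So Theorem 2 remains true if the estimate may also use derivatives of the current image.

## VII. Results

This section combines the two bounds and compares them with earlier designs.

**Theorem 3.** *Let $M\ge\max(1,M_0)$, $\tau\ge1$ and $0<\mu\le\mu_0$. Consider estimators, in the sense of Sec. VI, whose error tends to zero uniformly over all trajectories that satisfy Assumptions 1 and 2. Their least number of states is the number $m^*$ in (1).*

*Proof.* Theorem 2 excludes fewer states. Conversely, start the observer of Sec. V at $z(0)=0$. Its state depends continuously on the scene, by continuous dependence of solutions of differential equations. All block variables are initially zero, so Assumption 2 bounds the initial errors uniformly. Then (15) gives uniform convergence. ∎

**Table I.** Number of states for $N$ lines of one type. The minima are under the hypotheses of Theorem 3.

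| Lines | Earlier observers | Minimum, known velocity | Minimum, unknown velocity |
|---|---|---|---|
| Manhattan | $3N+3$, or $3N+7$ with the velocity [7] | $N$ | $N+1$ |
| Arbitrary, oriented | $4N$ [5], $6N$ [6] | $2N+1$ | $2N+1$ |
| Arbitrary, unoriented | – | $3N$ | $3N+1$ |

The earlier observers use neither $\dot\nu$ nor $\dot a$. Part of the saving therefore comes from using these signals.

**Field of view.** In the scenes (20), every line has depth between $4/3$ and $8$ at rest, its image at rest passes through the principal point, and it remains in front of the camera. So (21) also holds for a perspective camera in a bounded workspace. Only the extra state of the exceptional case relies on arbitrary moments and on lines at infinity. If the class of scenes is restricted but still contains (20), we prove only that the minimum in that case is $2N$ or $2N+1$.

**Continuity.** The lower bounds concern real state vectors that depend continuously on the scene. They do not cover states on other manifolds, or additional discrete memory. For instance, choosing and tracking a sign for each line turns type 3 into type 2. The bound $3N$ says that a continuous estimator pays a full real variable for each such sign.

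**Size of the state.** The tree of Sec. V has depth $O(\log N)$. By (18), the asymptotic magnitude of the stored variables grows at most polynomially in $N$, with a degree that depends on $\Lambda$. We make no claim that the minimal observer is the least sensitive to noise, and we report no experiments.

## VIII. Conclusions

For continuous estimators with a real state vector, and under the stated assumptions on the signals and the motion, formula (1) is the exact number of states needed to estimate multiple lines and the scale of the velocity. The Manhattan assumption roughly halves that number. Without it, $2N+1$ states still give global exponential convergence for oriented lines. The one state that topology requires beyond the $2N$ unknowns can hold the scale, so estimating the velocity adds nothing to the count.

It remains to find the exact order in the exceptional case under a restricted field of view, the exact order without a planar target, and the best noise sensitivity attainable at each order.
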